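# Bounding the Performance of Finite LDPC Codes on Binary Erasure Channels: A Computational Phase Transition at the BP and MAP Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo simulation estimates the bit error rate (BER) of a given low-density parity-check (LDPC) code under iterative erasure decoding in time polynomial in the length and in 1/BER. We determine when a deterministic upper bound, tight to a constant factor, can be computed at such a cost. We consider $(\ell,r)$-regular codes with $3\le\ell<r$, large constant girth, and a fixed rational erasure probability $\epsilon$. The bound can be computed if $\epsilon$ is below the belief propagation (BP) threshold or above the maximum a posteriori (MAP) threshold. Strictly between the two thresholds, for any fixed girth, it can be computed if and only if promise-BPP equals promise-P. There, even short certificates for all codes with polynomially small BER would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. For the error probability $p$ of one bit, the simulation cost $1/p$ can be reduced by a power below the BP threshold. Under the randomized strong exponential time hypothesis, it cannot be so reduced between the thresholds. The hardness results come from regular codes whose decoding evaluates an arbitrary monotone circuit on random inputs.

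## I. Introduction

Wang, Kulkarni, and Poor [1] sought a deterministic guarantee on the BER of one fixed LDPC code on the binary erasure channel, valid from the waterfall to the error floor. Their tree-based bound can be made tight up to a code-dependent factor, but the cost of a prescribed tightness at a prescribed erasure probability was left open. The stopping distance is NP-hard to compute [2] and to approximate [3], and the minimum distance is NP-hard even for regular LDPC codes [4]. These results concern the smallest error-prone structures. They do not say whether a guarantee can be as cheap as a simulation, or how the answer depends on the channel.

In this paper, both questions are answered for regular codes of large girth, at every fixed rational erasure probability other than the two thresholds. The BP and MAP thresholds were defined through the average behavior of random ensembles. We show that they also govern the worst-case complexity of analyzing a single code. The model for such a statement is the computational transition of the hard-core model [5], [6]. To our knowledge, none was known for iterative decoding.

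The main work is a simulation theorem. Threshold dynamics are known to simulate circuits when the wiring and the initial state can be chosen freely, as in [7]. Here the degrees are prescribed, short cycles are forbidden, and the channel chooses the initial state. We build gates from random graphs tuned to just above their BP threshold. The tuning needs a supply of known bits, which we produce by threshold saturation [8], [9]. The supply exists whenever the erasure probability is below the MAP threshold, which explains the second transition. Other borrowed ideas are credited where they are used.

## II. Boolean Expressions and the Two Thresholds

We fix $3\le\ell<r$, a girth bound $g\ge4$, and a rational $\epsilon\in(0,1)$. Constants may depend on all of these. Let $\mathcal R_g$ be the class of $(\ell,r)$-regular Tanner graphs of girth at least $g$. Let $\mathcal S_g\supset\mathcal R_g$ be the class obtained by allowing any check degree up to $r$. The number of variables is $n$.

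A *stopping set* is a set of variables to which no check has exactly one edge. Two observations are used throughout.

*Observation 1:* On an erased set $U$, the iterative (peeling) decoder halts at $\mathrm{core}(U)$, the union of all stopping sets in $U$. Hence the failure of a bit is a monotone Boolean function of the erasures.

*Observation 2:* Deleting a variable is equivalent to conditioning on its not being erased. Deleting $k$ variables multiplies the probability of an event by at most $(1-\epsilon)^{-k}$.

Let $p_v$ be the probability that $v$ is not recovered, and let $P_b$ be the average of the $p_v$. The cases $p_v=0$ and $P_b=0$ are recognized by decoding the all-erased word, and we exclude them. Put
$$h(x)=1-(1-x)^{r-1},\qquad \psi(y)=\frac{h^{-1}(y)}{y^{\ell-1}},\qquad V_\epsilon(x)=xh(x)-\int_0^xh-\frac{\epsilon\,h(x)^\ell}{\ell}.$$
The function $\psi$ decreases to a unique minimum at some $y_c\in(0,1)$ and then increases [10]. The thresholds are
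$$\epsilon_{\rm BP}=\psi(y_c),\qquad \epsilon_{\rm MAP}=\max\{\epsilon:V_\epsilon\ge0\text{ on }[0,1]\},$$
see [9], [10]. For $(3,6)$ they are about $0.4294$ and $0.4881$. The *window* of $\mathcal R_g$ is $(\epsilon_{\rm BP},\epsilon_{\rm MAP})$, and the window of $\mathcal S_g$ is $(\epsilon_{\rm BP},1)$.

A *$K$-tight algorithm* is a deterministic algorithm that outputs $\mathrm{UB}$ with $P_b\le\mathrm{UB}\le KP_b$ in time polynomial in $n/P_b$.

**Theorem 1 (The Phase Transition).** *Fix $K>1$.*

*(a) If $\epsilon<\epsilon_{\rm BP}$ and $g$ is large enough, then $\mathcal S_g$, and hence $\mathcal R_g$, has a $K$-tight algorithm.*

*(b) If $\epsilon>\epsilon_{\rm MAP}$ and $g$ is large enough, then $\mathcal R_g$ has a $K$-tight algorithm.*

*(c) For every $g$, if $\epsilon$ lies in the window of $\mathcal R_g$ or $\mathcal S_g$, then that class has a $K$-tight algorithm if and only if $\mathsf{prBPP}=\mathsf{prP}$.*

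The equality $\mathsf{prBPP}=\mathsf{prP}$ says that every randomized polynomial-time algorithm for a promise problem can be derandomized. It is widely believed, so (c) is not an impossibility statement. It says that a provably tight bound in the window would solve the general derandomization problem. Very loose bounds meet the same obstacle.

**Theorem 2 (Loose Bounds and Certificates).** *Let $\epsilon$ lie in the window of $\mathcal R_g$ or $\mathcal S_g$. There is $\gamma>0$ with the following properties. Call a long code in that class good if $P_b\le n^{-\gamma}$, and bad if $P_b\ge\gamma$.*

*(a) If good and bad codes can be told apart in deterministic polynomial time, then $\mathsf{prBPP}=\mathsf{prP}$.*

*(b) If a polynomial-time verifier accepts some polynomial-length certificate for every good code, and none for any bad code, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

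An *$\alpha$-estimator* is a randomized algorithm that, given a code and a bit $v$, returns $p_v$ to within a factor of two in time $n^{O(1)}p_v^{-\alpha}$, with probability at least $2/3$. Plain simulation has $\alpha=1$. The randomized strong exponential time hypothesis (SETH) says that there is no $c>0$ such that, for every clause width, satisfiability on $s$ variables can be decided in randomized time $O(2^{(1-c)s})$.

**Theorem 3 (The Cost of Simulation).**

*(a) If $\epsilon<\epsilon_{\rm BP}$ and $g$ is large enough, then $\mathcal S_g$ has an $\alpha$-estimator with $\alpha<1$.*

*(b) Assume randomized SETH. For every $g$, if $\epsilon$ lies in the window of $\mathcal R_g$ or $\mathcal S_g$, then that class has no $\alpha$-estimator with $\alpha<1$.*

## III. Tight Bounds Outside the Window

Call a variable *slow* if it is unknown after $t$ parallel iterations. If $g>4t$, then in $\mathcal S_g$ this has probability at most $b_t$, the density evolution value of the regular ensemble. For $\epsilon<\epsilon_{\rm BP}$, $b_t$ tends to zero doubly exponentially. For $\epsilon>\epsilon_{\rm BP}$, it tends to $\epsilon\,y(\epsilon)^\ell$, where $y(\epsilon)$ is the larger root of $\psi(y)=\epsilon$ [11].

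### A. Below the BP Threshold

*Proof of Theorems 1(a) and 3(a).* We use Beck's shattering argument [12]. In this proof, two variables are adjacent if they share a check. Balls of radius $2t+1$ have at most $B=(\ell r)^{2t+2}$ variables. Fix $t$ with $eBb_t\le1/2$, and let $g>4t$.

Let $\mathcal K$ be the connected component of slow variables containing $v$. Then $v$ fails if and only if $v\in\mathrm{core}(\mathcal K)$. Suppose $|\mathcal K|>kB$. Start from $\{v\}$ and repeatedly add the first variable of $\mathcal K$ at distance exactly $2t+1$ from those already chosen. This greedy rule yields a set $W$ of $k$ slow variables with disjoint radius-$t$ balls.

Every possible $W$ contains $v$ and is connected in a graph of degree at most $B$. So there are at most $(eB)^k$ candidates, and
$$Z:=\sum_W\Pr\{\text{all of }W\text{ is slow}\}\le(eBb_t)^k\le2^{-k}.$$
A decision tree of depth $O(k)$ explores $\mathcal K$ until it is exhausted or exceeds $kB$ variables. It computes $\mathrm{LB}_v=\Pr\{v\text{ fails},\,|\mathcal K|\le kB\}$ in time $2^{Ak}n^{O(1)}$, for a constant $A$, and
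$$\mathrm{LB}_v\le p_v\le\mathrm{LB}_v+2^{-k}.$$
Average over $v$ and increase $k$ until the two bounds are within a factor $K$. This happens once $2^{-k}\le(1-1/K)P_b$, which proves Theorem 1(a).

For Theorem 3(a), we sample the remainder as in Karp and Luby [13]. List the candidates $W$, enlarging $A$ if necessary. Draw $W$ with probability proportional to its term in $Z$, and draw the erasures conditioned on $W$ being slow. Output $Z$ if $v$ fails, $|\mathcal K|>kB$, and the greedy rule returns $W$. Otherwise output $0$.

The output has mean $p_v-\mathrm{LB}_v$ and is at most $2^{-k}$. Given a guess $p_0$, Bernstein's inequality shows that $O(2^{-k}p_0^{-1}\log n)$ samples determine $p_v$ to within $(p_0+p_v)/20$, except with probability $n^{-2}$. With $2^k\approx p_0^{-1/(A+1)}$, the total cost is $n^{O(1)}p_0^{-A/(A+1)}$. Halve $p_0$ until the estimate is at least $p_0$. There are $O(n)$ guesses, because $p_v\ge\epsilon^n$. ∎

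### B. Above the MAP Threshold

We use two published facts.

- The normalized size of a maximum matching converges along every locally convergent sequence of bounded-degree graphs [14].
- For $\epsilon\ge\epsilon_{\rm MAP}$, the conditional entropy per bit of the random regular ensemble tends to $I(\epsilon)=\int_{\epsilon_{\rm MAP}}^\epsilon y(z)^\ell dz$, and $I(1)=1-\ell/r$ [10], [11].

*Proof of Theorem 1(b).* Let $\mathrm{def}(U)$ be $|U|$ minus the size of a maximum matching of $U$ into the checks. Let $D_G(\epsilon)=\mathbb E\,\mathrm{def}(U)/n$ for the random erased set $U$. As the nullity function of a matroid, $\mathrm{def}$ is supermodular, so $D_G$ is convex.

By the first fact, $D_G$ has one limit $D$ along all regular sequences with girth tending to infinity, and along the random ensemble. The matching number is at least the rank of the erased columns. Hence $D\le I$ on $[\epsilon_{\rm MAP},1]$. Hall's theorem gives $D(1)=I(1)$.

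If adding $v$ increases $\mathrm{def}$, then $v$ lies in a minimal set violating Hall's condition. Such a set is a stopping set, since a variable with a private check could be removed from it. Therefore $\epsilon D_G'(\epsilon)\le P_b\le b_t$. Integrating down from $\epsilon=1$ gives $D\ge I$.

Thus $D=I$, and convexity gives $D_G'\to y(\epsilon)^\ell$ for $\epsilon>\epsilon_{\rm MAP}$. It follows that $P_b\to\epsilon y(\epsilon)^\ell$ uniformly over $\mathcal R_g$ as $g\to\infty$. For large $g$, a rational constant near $\sqrt K\,\epsilon y(\epsilon)^\ell$ is a valid output. ∎

## IV. A Circuit Simulation Based on Coupled Blocks

A *block model* has a constant number $L$ of blocks and a size parameter $N$, which ranges over large multiples of a constant. Each block has $\ell N/r$ checks with $r$ sockets each. Each variable $v$ has between $2$ and $2\ell$ sockets, of which $d_i(v)$ lie in block $i$. Every block is padded with *blank* sockets to $\ell N$ variable sockets.

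The two sides of each block are matched uniformly and independently, and edges to blanks are discarded. A set of variables is *light* in a block if it has at most $\sigma\ell N$ sockets there. A cycle is *short* if its length is below $g$. The expected number of short cycles is $O(1)$.

### A. Rule 0 – Small Stopping Sets

**Lemma 1.** *Let $\sigma,\beta_0>0$ be small enough. Suppose that in each block at most $\beta_0\ell N$ sockets belong to variables of degree two. If all $s_i\le\sigma\ell N$, the expected number of stopping sets with $s_i$ sockets in block $i$, for every $i$, is at most $2^{-\sum s_i}$.*

*Proof.* Put $N'=\ell N$. The partners of $s$ sockets of a stopping set lie in at most $s/2$ checks. For given sockets in one block, this has probability at most
$$\binom{N'/r}{\lfloor s/2\rfloor}2^{rs/2}\Big/\binom{N'}s\le(Cs/N')^{s/2},$$
where $C=C(r)$.

For $z_i\le1$, the arithmetic-geometric mean inequality gives $\sum_v\prod_iz_i^{d_i(v)}\le N'\sum_i(z_i^3+\beta_0z_i^2)$. So the number of variable sets with the given socket counts is at most $\prod_iz_i^{-s_i}\exp(N'z_i^3+\beta_0N'z_i^2)$. Take $z_i=2e\sqrt{Cs_i/N'}$. For small $\sigma$ and $\beta_0$, the exponent is at most $s_i$. Multiplying the two bounds proves the lemma. ∎

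We fix such a $\sigma$, with $\sigma\le\epsilon_{\rm BP}y_c^\ell/4$.

### B. Rule 1 – The Cut-Off Rule

The following exposure of the matchings adapts the methods of [15], [16]. Fix an erased set $U$. Give every socket an independent uniform label in $[0,1]$. Block $i$ has a cut-off $x_i$ for its check sockets and a cut-off $y_i$ for its variable sockets, both initially $1$.

An unmatched socket is *ready* if it is blank, belongs to a known variable, or is the only unmatched socket of its check. One step takes the first ready socket and matches it to its *target*, the unmatched socket of largest label on the other side of its block. The cut-off of that side is lowered to the target's label. If the target belongs to a variable, that variable becomes known.

Given the past, the unmatched labels are independent and uniform below their cut-offs, so the target is uniform. The process is therefore the peeling decoder on the random graph, and it stops at $\mathrm{core}(U)$. For a fixed $U'\subseteq U$, a second stage declares $U\setminus U'$ known and continues to $\mathrm{core}(U')$.

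Define, with $U'$ in place of $U$ during the second stage,
$$\Phi_i(\mathbf y)=\frac1{\ell N}\sum_{v\in U}d_i(v)\prod_jy_j^{d_j(v)}.$$
Block $i$ is *$\eta$-regular* if two conditions hold. First, at all times
$$x_iy_i\ge\Phi_i(\mathbf y)-\eta,\qquad x_iy_i\ge x_ih(x_i)-\eta.\tag{1}$$
Second, at the end of each stage, the numbers $x_iy_i$, $\Phi_i(\mathbf y)$, $x_ih(x_i)$, and the fraction of the block's sockets occupied by the core are within $\eta$ of one another.

**Lemma 2.** *A block fails to be $\eta$-regular with probability $O(e^{-c\eta^2N})$, where $c>0$ depends only on $\ell$ and $r$. If only consecutive blocks share variables, then for fixed $k$, at least $k$ blocks fail with probability $O(e^{-c\eta^2kN})$.*

*Proof.* Let $\mu_i$ be the unmatched fraction of block $i$. A step made when the block has $m$ unmatched pairs multiplies $x_iy_i$ by the maximum of $m$ fresh uniform variables, whichever side moves. So the successive values of $x_iy_i$ are distributed as the decreasing order statistics of $\ell N$ uniform variables, independently for different blocks. By the Dvoretzky-Kiefer-Wolfowitz inequality, $|x_iy_i-\mu_i|\le\eta/4$ throughout, except with the stated probability.

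A variable is unknown exactly when it is erased and all its labels are below their cut-offs. Its sockets are then unmatched. Likewise, if a check has at least two labels below $x_i$, those sockets are unmatched, because a check socket becomes ready only after all its siblings have been targets. Each of these two socket counts is thus a lower bound on $\ell N\mu_i$. At the end of a stage, both are exact.

For fixed cut-offs, the counts have means $\ell N\Phi_i(\mathbf y)$ and $\ell Nx_ih(x_i)$. They are monotone in the cut-offs. Hoeffding's inequality on a finite grid makes them accurate to $\eta\ell N/4$ for all cut-offs at once.

In a chain, these counting events are independent for blocks at distance at least three. Among $k$ failing blocks, at least $k/6$ therefore have independent failures of the same kind. ∎

### C. Rule 2 – Fixing the Graph

Condition on any partial matching. With the labels forgotten, the exposure is a Markov chain on the sets of matched sockets and known variables, and it has $2^{O(N)}$ states. Hence the conditional joint law of $\mathrm{core}(U)$ and $\mathrm{core}(U')$ can be computed in time $2^{O(N)}$. So can the conditional expected numbers of short cycles, paths of bounded length, and light stopping sets.

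Consequently, let $\Psi$ be a nonnegative weighted sum of $2^{O(N)}$ such counts and indicators of events about nested cores. The method of conditional expectations finds a graph with $\Psi\le\mathbb E\Psi$ in time $2^{O(N)}$. To control several sums together, divide each by its mean and add them.

### D. The Gate Module

Assume $\epsilon>\epsilon_{\rm BP}$ from now on.

Take a large connected $\ell$-regular graph of large girth. Remove $\ell$ well-separated edges outside a spanning tree. Regard the vertices as variables, and put a degree-two check on each remaining edge. We call the result a *bridge*. It has $2\ell$ unattached sockets at pairwise distance at least $g$.

If one variable of a bridge is known, all of them become known. A bridge therefore acts as one variable of degree $2\ell$ with a constant erasure probability $\epsilon_0\le\epsilon$. No short cycle passes through it.

For a small constant $\kappa$, put
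$$P=\kappa N,\qquad u=\kappa\epsilon_0y_c^\ell.$$
A *module* is the block model with the following variables. Each has $\ell$ sockets in every block that it meets.

- Block $i$ has $\lfloor(\epsilon_{\rm BP}-a_iu)N/\epsilon\rfloor$ *inner* variables, where $a_1=5/2$, $a_L=1/2$, and $a_i=3/2$ otherwise.
- Each two consecutive blocks share $P$ bridges, called *links*.
- Block 1 has two *input* groups of $P$ variables and two *tuning* groups of $\lfloor uN/\epsilon\rfloor$ variables.
- There are two *output* groups of $P$ variables, each spread evenly over blocks $2,\dots,L$.

These fit into the blocks when $\kappa$ is small, because $\epsilon>\epsilon_{\rm BP}$. Inputs and outputs will later be halves of bridges. The idea is that each undecoded neighbor adds about $u$ to a block's effective erasure probability, and the loss of one such unit takes the block below $\epsilon_{\rm BP}$.

Let $Q$ be the set of input, tuning, and output variables, so $|Q|\le6P$. Let $E$ be the random set of erased inner variables and links. For $T\subseteq Q$, write $C(T)=\mathrm{core}(E\cup T)$, and put $M=C(Q)$.

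**Lemma 3.** *There are $\kappa,\delta,L$, with $2\delta P\le0.04uN$, such that the following hold with probability $1-e^{-\Omega(N)}$ over the graph and $E$.*

*(M1) $M$ contains $(1\pm0.02)y_c^\ell P$ variables of each output group.*

*(M2) For every $T\subseteq Q$ such that $C(T)$ is light in no block, at most $\delta P$ outputs lie in $(T\cap M)\setminus C(T)$.*

*(M3) For adjacent blocks $i,j$ with $j\ge2$, if the links between them are removed from $E\cup Q$, the core is light in block $j$.*

*For each fixed set $J$ of input and tuning variables, the following also holds with that probability.*

*(M4) If $|J|\le1.1uN$, then $C(J\cup\{\text{outputs}\})$ is light in block 1. If $|J|\ge1.94uN$, then $C(J')$ is light in no block, for every $J'\subseteq J$ with $|J\setminus J'|\le2\delta P$.*

*Proof.* Fix a typical $E$. By this we mean that each block has $(\epsilon_{\rm BP}-a_iu\pm0.02u)N$ erased inner variables, and that each link group has $(1\pm0.01)\epsilon_0P$ erased members.

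In the exposure, $\Phi_i=e_iy_i^\ell$. Here $e_iN$ counts the erased variables of block $i$, with a link to block $j$ given weight $y_j^\ell$. We always have $|e_i-\epsilon_{\rm BP}|\le10\kappa$.

*Step 1: Single blocks.* Since $\psi$ is analytic with a strict minimum at $y_c$, we can choose $\zeta>0$ such that
$$y^\ell=(1\pm0.01)y_c^\ell\ \text{ for }|y-y_c|\le\zeta,\qquad \psi'\ge\frac{40\ell}{y_c^\ell}(\psi-\epsilon_{\rm BP})\ \text{ on }[y_c,y_c+\zeta].\tag{2}$$
Choose $\theta_0\le\sigma/2$ such that $\psi(y)\le\epsilon_{\rm BP}+2\theta_0$ implies $|y-y_c|\le\zeta$. Require $10\kappa\le\theta_0$.

For each $\theta\le\theta_0$ there is $\eta(\theta)>0$, independent of $\kappa$ and $L$, such that an $\eta(\theta)$-regular block has the following two properties. We call such a block *$\theta$-accurate*.

- (A) At the end of a stage, either $y_i\le\theta$ and the core is light in the block, or else the core is not light there, $|\psi(y_i)-e_i|\le\theta$, and $|y_i-y_c|\le\zeta$.
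- (B) The cut-off $y_i$ cannot drop below $y_c$ while $e_i\ge\epsilon_{\rm BP}+\theta$.

For (A), suppose $y_i>\theta$. Then $x_i$ is within $\eta/\theta$ of $e_iy_i^{\ell-1}$, so it is bounded away from zero, and $y_i$ is close to $h(x_i)$. Uniform continuity of $h^{-1}$ gives the bound on $\psi$. The statements about lightness hold because the core occupies a fraction $e_iy_i^\ell\pm\eta$ of the sockets.

For (B), put $x_c=h^{-1}(y_c)=\epsilon_{\rm BP}y_c^{\ell-1}$. Just before the drop, (1) gives $x_i\ge x_c+\theta y_c^{\ell-1}-\eta/y_c$. The step leaves $x_i$ unchanged. After it, (1) gives $y_i\ge h(x_i)-\eta/x_c\ge y_c$ for small $\eta$, a contradiction.

Now fix $\kappa$ so small that a block fails to be $\theta_0$-accurate with probability $O(e^{-6P})$.

*Step 2: Margins.* The links to block $j$ add at least $0.97u$ to $e_i$ if $y_j\ge y_c-\zeta$. They add at most $1.03u$ if $y_j\le y_c+\zeta$. For large $L$, the outputs add at most $0.01u$. Adding these contributions gives two statements.

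- (i) Suppose the neighbors of block $i$ have $y_j\ge y_c-\zeta$ and no links have been removed. Then $e_i\ge\epsilon_{\rm BP}+u/3$ for $i\ge2$. The same holds for $i=1$ if at least $1.9uN$ input and tuning variables are erased.
- (ii) Suppose the neighbors have $y_j\le y_c+\zeta$. Then $e_i\le\epsilon_{\rm BP}-u/3$ if $i\ge2$ and one of its link groups has been removed. The same holds for $i=1$ if at most $1.1uN$ input and tuning variables are erased.

For a fixed erased set, all blocks are $\min(\theta_0,u/4)$-accurate except with probability $O(e^{-c_1N})$, where $c_1$ does not depend on $L$ or $\delta$. Since $\psi\ge\epsilon_{\rm BP}$, (A) and (ii) give (M3) and the first half of (M4).

Suppose instead that at least $1.9uN$ input and tuning variables are erased. By (B) and (i), no $y_i$ can be the first to drop below $y_c$. So all $y_i$ end in $[y_c,y_c+\zeta]$, and no block is light. Choose $\delta$ so small that there are at most $e^{c_1N/2}$ sets $J'$ and $2\delta P\le0.04uN$. A union bound completes (M4).

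The same conclusion applies to the erased set $E\cup Q$. An output lies in $M$ exactly when its $\ell$ labels are below the final $y_i$, so (M1) follows from (2).

*Step 3: Proof of (M2).* Fix $T$, and run two stages with $U=E\cup Q$ and $U'=E\cup T$. Write $y_i,e_i$ and $y_i',e_i'$ for the values at the ends of the stages. Put $\Delta_i=y_i-y_i'$ and $\Delta_{L+1}=0$.

We choose, in this order, small $\xi$, small $\theta_2\le\min(\theta_0,u/8)$, large $k$, and large $L$. Except with probability $O(e^{-6P})$, the following three events hold.

1. All blocks are $\theta_0$-accurate.
2. Fewer than $k$ blocks fail to be $\theta_2$-accurate.
3. For every choice of one interval per block, with total length at most $3\xi L$, at most $\delta P$ outputs have a label in the interval of their block.

The second event follows from Lemma 2 once $k$ is large. For the third, round the intervals outward to multiples of $\xi$. This leaves $O(1)$ choices, each with an expected count of at most $20\ell\xi P$. Chernoff's bound gives $(20e\ell\xi/\delta)^{\delta P}\le e^{-6P}$ for small $\xi$.

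Suppose these events hold and $C(T)$ is light in no block. By (A), all $y'_j\ge y_c-\zeta$, so (i) applies at all times to the blocks $i\ge2$. If such a block is $\theta_2$-accurate, (A) and (B) give
$$y_c\le y_i'\le y_i\le y_c+\zeta,\qquad\psi(y_i')\ge\epsilon_{\rm BP}+u/5.$$
By (2),
$$8\ell\kappa\epsilon_0\,\Delta_i\le\psi(y_i)-\psi(y_i')\le e_i-e_i'+2\theta_2\le2\ell\kappa\epsilon_0(\Delta_{i-1}+\Delta_{i+1})+\frac{2\kappa}{L-1}+2\theta_2 .$$
For small $\theta_2$ and large $L$, this yields $\Delta_i\le(\Delta_{i-1}+\Delta_{i+1})/4+\xi$. The remaining blocks number at most $k$, and they have $\Delta_i\le1$. Summing gives
$$\sum_i\Delta_i\le2\xi L+2k\le3\xi L.$$
Every output in $(T\cap M)\setminus C(T)$ has a label in $[y_i',y_i]$. By the third event, there are at most $\delta P$ of them. Finally, take a union bound over the at most $2^{6P}$ sets $T$. ∎

### E. Wiring the Modules

A *wire* joins an output group of a module $A$ to an input group of a module $B$ through a permutation. Each joined pair becomes a bridge. Unused inputs and outputs are deleted. A module keeps $\tau\in\{0,1,2\}$ of its tuning groups, and the others are deleted.

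The *signal set* of a wire consists of its erased bridges that lie in the set $M$ of $A$. The signal set of a tuning group consists of its erased members. By (M1), a signal set has size $(1\pm0.03)uN$ with probability $1-e^{-\Omega(N)}$.

We fix one graph for all modules, in time $2^{O(N)}$, as follows.

First apply Rule 2 to the union bounds in the proof of Lemma 3. We obtain a graph for which (M1)–(M3) fail with probability $e^{-\Omega(N)}$ over $E$. We also make (M4) fail with probability $e^{-\Omega(N)}$ over $E$ and over a set $J$ that meets each group in a uniform subset of any prescribed size. By Lemma 1 applied to each block alone, we can require as well that the blocks have $O(1)$ short cycles and $O(1)$ light stopping sets.

Next choose one permutation for each input group. A uniform permutation turns a signal set into a uniform set of the same size. Conditional expectations therefore give permutations for which (M4) holds, with probability $1-e^{-\Omega(N)}$, for every union of the signal sets of a module. Here its two wires are to come from distinct modules, through either output group.

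Finally, delete one variable from each short cycle and from each nonempty light stopping set of a block. By Observation 2, the failure probabilities change only by a constant factor. Every network of modules now lies in $\mathcal S_g$, and a core that is light in a block is empty there.

A module is *on* if the core of the network misses its blocks $2,\dots,L$. It is *off* if the core is light in none of its blocks.

**Lemma 4 (The Gate).** *For each module $B$ there is an event of probability $1-e^{-\Omega(N)}$, determined by the erasures in $B$, its predecessors, and the wires into $B$, on which the following holds whatever else is attached. Each of these modules is on or off, and*
$$B\text{ is off}\iff\tau+\#\{\text{predecessors that are off}\}\ge2 .$$
*If $B$ is on, all its variables are recovered.*

*Proof.* Take the event that the signal sets have typical sizes, that (M1)–(M3) hold in these modules, and that (M4) holds in $B$ for all unions of its signal sets. Let $S$ be the core of the network.

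If $S$ is light in one block of a module, it is empty there. By (M3) it is then empty in the adjacent blocks $j\ge2$, and so on along the chain. Hence each module is on or off.

Fix a run of the decoder. For a module $A$, let $T_A$ be the set of erased variables of its $Q$ that are not recovered by a check outside $A$. Then $S$ restricted to $A$ equals $C(T_A)$. Indeed, this restriction is a stopping set, and the checks of $A$ recover everything else in $E\cup T_A$.

Call a signal set of $B$ *active* if it comes from a retained tuning group or from a predecessor that is off. Let $A$ be such a predecessor. A bridge in its signal set but not in $T_B$ is recovered by a check of $A$. It therefore lies in $(T_A\cap M)\setminus C(T_A)$, and by (M2) there are at most $\delta P$ such bridges. So if two signal sets are active, $T_B$ contains all but $2\delta P$ elements of their union. By (M4), $B$ is off.

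Conversely, every input or tuning variable of $B$ that lies in $S$ belongs to an active signal set. If at most one set is active, (M4) shows that block 1 is light, hence empty. Then all blocks are empty. ∎

Read "on" as 1. With two inputs, $\tau=0$ gives OR and $\tau=1$ gives AND. With one input, $\tau=1$ gives a *copy* gate. With no inputs, $\tau=0$ and $\tau=2$ give the constants. Every gate has two outputs.

### F. Random Inputs

A *source* starts with a root module that has no inputs and keeps only its first $j$ tuning variables. The root feeds a complete binary tree of copy gates with $R$ leaves. At each leaf, one output group is made into a group of bridges, called a *tap*.

Each far socket of a tap bridge is attached to a private *cap*. A cap is a fixed $\ell$-regular graph of large girth with degree-two checks on its edges, one of which receives the socket.

Let $X$ indicate that the root is on, and let $q_j=\mathbb EX$. By Lemma 4, $q_j$ passes from $1-o(1)$ to $o(1)$ as $j$ increases. By Observation 2, $q_j\ge(1-\epsilon)q_{j-1}$. So some $q_j$ lies in $[(1-\epsilon)/2,1/2]$.

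To use the source, we remove the caps of one tap $t$ and wire it into a gate. Messages then flow backward into the source and could bias it. The next lemma shows that for most taps they hardly do.

**Lemma 5.** *For every $m$ there is $R=m^6e^{O(N)}$ such that, for each $j$, at least two thirds of the taps are quiet in the following sense. There are Boolean functions $X_t^-\le X_t^+$ of the source's own erasures, with means within $m^{-3}$ of $q_j$, such that $X_t^-\le X\le X_t^+$ whatever tap $t$ is wired to.*

*Proof.* Let $A_t^+$ be the event that the bridges of tap $t$ are all unerased. Let $A_t^-$ be the event that its bridges and caps are all erased. Let $X_t^\pm$ be the value of $X$ in the fully capped source when $A_t^\pm$ is forced.

An erased cap is a stopping set that reveals nothing to its bridge, while an unerased bridge cuts off everything behind it. So Observation 1 gives $X_t^-\le X\le X_t^+$ in any network.

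For either sign, the events $A_t^\pm$ are independent over $t$ and have probability at least some $\beta=e^{-O(N)}$. Bessel's inequality, applied to their normalized indicators, gives
$$\sum_t(\mathbb EX_t^\pm-q_j)^2\le\mathrm{Var}(X)/\beta\le1/\beta .$$
Take $R\ge6m^6/\beta$. ∎

### G. Restoring Regularity

A *vacancy* is a missing edge at a check of degree below $r$. A *free socket* is a missing edge at a variable of degree below $\ell$. Our networks have vacancies, and we must fill them with variables that the decoder recovers. This is the only part of the construction that uses $\epsilon<\epsilon_{\rm MAP}$.

**Lemma 6 (The Amplifier).** *Let $\epsilon<\epsilon_{\rm MAP}$. For every large $D$, one can construct in time $2^{O(D)}$ a graph with $O(D)$ variables and girth at least $g$, having at most $D$ vacancies and at least $2rD$ free sockets at pairwise distance at least $g$. It decodes completely with probability $1-e^{-\Omega(D)}$.*

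*Proof.* Let $f(y)=\epsilon((1-\beta)y^{\ell-1}+\beta y^{\ell-2})$, where $\beta\le\beta_0$ is small. Since $\epsilon<\epsilon_{\rm MAP}$, $V_\epsilon$ is positive on $(0,1]$. It is asymptotic to $(r-1)x^2/2$ at zero. Hence, for small $\beta$,
$$xh(x)-\int_0^xh-\int_0^{h(x)}f\ \ge\ V_\epsilon(x)-\beta h(x)^2>0\qquad(0<x\le1).$$
Theorem 1 of [9] states that when this potential has its unique minimum at zero, and zero is an isolated fixed point of $f\circ h$, there is $w$ with the following property. For every $L'$, the recursion
$$x_i\leftarrow f_i(h(x_1),h(x_2),\dots),\qquad f_i(\mathbf y)=\frac1w\sum_{j=\max(1,i-w+1)}^{\min(i,L')}f\Big(\frac1w\sum_{k=j}^{j+w-1}y_k\Big),$$
started from the all-one vector of length $L'+w-1$, converges to zero. The fixed point is isolated here because $f\circ h$ is a polynomial.

Use a block model with $L'+w-1$ blocks and $L'$ variable positions. Position $j$ has $\ell N$ sockets. A fraction $\beta$ of them belong to variables of degree $\ell-1$, each carrying one free socket, and the rest belong to variables of degree $\ell$. The sockets of these variables are assigned to blocks $j,\dots,j+w-1$, with all assignments equally frequent. There are $(w-1)\ell N$ blanks.

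For typical erasures, $\Phi_i(\mathbf y)$ is uniformly close to $y_if_i(\mathbf y)$. As $\eta\to0$, any limit of final states with all blocks $\eta$-regular satisfies
$$x_iy_i=x_ih(x_i)=y_if_i(\mathbf y).$$
So for each $i$, either $x_i=y_i=0$, or $x_i=f_i(\mathbf y)$ and $y_i=h(x_i)$. By monotonicity, $\mathbf x$ lies below every iterate of the recursion, and so $\mathbf x=0$. By Lemma 2, the core is light in every block with probability $1-e^{-\Omega(N)}$.

There are at least $\beta NL'$ free sockets. The expected number of paths shorter than $g$ from one of them to the others is $O(\beta)$, with a constant independent of $w$ and $L'$. Fix the graph by Rule 2. Delete one variable from each such path, each short cycle, and each nonempty stopping set that is light in all blocks. A light core is now empty.

Choose $\beta$ small, then $w$, then $L'$ large. The vacancies, which come from blanks and deletions, then number at most $1/(4r)$ times the original number of free sockets, and at least two thirds of the free sockets survive. Choose $N$ so that the original number lies between $3rD$ and $4rD$. ∎

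**Lemma 7.** *Let $\epsilon<\epsilon_{\rm MAP}$, let $H\in\mathcal S_g$ have $n$ variables, and let $D$ be large. In time $n^{O(1)}2^{O(D)}$ one can construct $G\in\mathcal R_g$ whose variables form $r$ equal parts. Each part consists of a copy of $H$, $O(n+D)$ auxiliary variables, and $D^{O(1)}$ seed variables. In each part, except with probability $O(ne^{-\Omega(D)})$, all auxiliary variables are recovered and the copy of $H$ decodes exactly as $H$ does alone.*

*Proof.* A *supply of order $D$* is a graph without vacancies that has $2rD$ designated free sockets. It succeeds if their variables are all recovered.

Take a regular graph of large girth and remove one check. For a large constant $D_0$, the union of $2D_0$ copies is a supply of order $D_0$. It succeeds with positive probability, since it may have no erasures.

Now take $\ell-1$ copies of a supply of order $D$ with failure probability $p$, and let $D'\le2D$. Add $D'$ new variables, each with $\ell-1$ private checks and one free socket. Fill the $r-1$ vacancies of each variable's $i$-th check from the $i$-th copy. If any one copy succeeds, all the new variables are recovered. Use them to fill the vacancies of an amplifier of order $D'$. The result is a supply of order $D'$ with success probability at least $(1-p^2)(1-e^{-cD'})$.

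A constant number of rounds with $D'=D_0$ brings $p$ below $1/4$. Thereafter double the order in each round. If $cD_0\ge2$, induction gives $p\le2^{-2^i-1}$ after $i$ doublings. This produces the seed, a supply of order at least $D$ with size $D^{O(1)}$ and failure probability $e^{-\Omega(D)}$.

Add amplifiers of order $D$ one at a time, filling their vacancies with unused designated sockets and designating their own free sockets. Each gains at least $D$ sockets. Stop when the $O(n)$ vacancies of $H$ can be filled, and fill them. Then take $r$ copies of everything, and join the $r$ copies of each unused free socket by a new check.

The graph is now regular. Every edge between two pieces runs from a free socket of an earlier piece to a check of a later piece. A cycle that meets several pieces thus uses two free sockets of its earliest piece, and these are far apart. So the girth is at least $g$.

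If the seed succeeds and all the added amplifiers decode, every variable attached to $H$ is recovered. The claim follows. ∎

### H. The Simulation

**Theorem 4 (Circuit Simulation).** *Let $\epsilon$ lie in the window of $\mathcal R_g$ or $\mathcal S_g$. There is $\gamma_0>0$ such that the following holds for all large $m$. There are $O(\log m)$ numbers $q_j$, one of them in $[(1-\epsilon)/2,1/2]$, and there is $R=m^{O(1)}$. From a monotone circuit $F$ of size at most $m$, an index $j$, and an index $t\le R$, one can construct in time $m^{O(1)}$ a code in that class. For each $j$, and for all $t$ in a set of size at least $2R/3$ that does not depend on $F$, the code satisfies*
$$\gamma_0(\pi-1/m)\le P_b\le\pi+1/m,$$
*where $\pi=\Pr\{F=0\}$ for independent Bernoulli$(q_j)$ inputs.*

*Proof.* Take $N=\Theta(\log m)$ with a large constant. Build $F$ from $O(m)$ modules, and feed each input from tap $t$ of its own source. Attach to the output a complete binary tree of copy gates, with at least $m^2$ times as many variables as the rest of the network. The whole network has size $m^{O(1)}$.

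Let $t$ be quiet. By Lemma 5, the states of the roots can be coupled with independent Bernoulli$(q_j)$ bits, except with probability $O(m^{-2})$. Fix a module of the final tree. The paths from the roots to it involve only $O(m\log m)$ gates. By Lemma 4, it is off with probability $\pi\pm O(m^{-2})$, and it is completely recovered with probability $1-\pi\pm O(m^{-2})$. A module that is off has a constant fraction of unrecovered variables. This proves the bounds for $\mathcal S_g$.

For $\mathcal R_g$, apply Lemma 7 with $D$ a large multiple of $\log n$. The length grows by a constant factor, and the seeds form a fraction $o(1/m)$ of it. ∎

## V. Complexity and Related Topics

### A. Derandomization

*Proof of Theorem 2(a).* Let $\Gamma$ be a Boolean circuit that is either identically zero or accepts at least half of its inputs. Deciding which in deterministic polynomial time implies $\mathsf{prBPP}=\mathsf{prP}$ [17]. Add dummy inputs so that the size of $\Gamma$ is linear in its number $s$ of inputs. We pass to monotone circuits through slice functions, an idea used for derandomization by Karakostas, Kinne, and van Melkebeek [18].

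Let $X$ consist of $m_0=O(s)$ independent Bernoulli$(q)$ bits. Let $\Gamma'(X)$ apply von Neumann's extractor to $X$ and evaluate $\Gamma$, returning $0$ if too few bits are extracted. If $\Gamma\equiv0$, then $\Gamma'\equiv0$. Otherwise $\mathbb E\Gamma'\ge1/3$ whenever $q\in[(1-\epsilon)/2,1/2]$.

Put $Y=|X|+1-\Gamma'(X)$. The event $Y>k$ says that $|X|>k$, or that $|X|=k$ and $\Gamma'(X)=0$. It has a monotone circuit of polynomial size [19]: push negations to the inputs, and replace $\neg X_i$ by the test that at least $k$ other inputs are $1$.

So for each multiple $a$ of $0.01$ in $[-1,m_0+2]$, a monotone circuit $F_a$ of size at most $m=s^{O(1)}$ tests whether the mean of $m_0^3$ independent copies of $Y$ is at least $a$. Apply Hoeffding's inequality and Theorem 4 with a quiet tap. For a suitable $\gamma$, the code built from $F_a$ is
$$\text{good if }a\le\mathbb EY-0.01,\qquad\text{bad if }a\ge\mathbb EY+0.01.\tag{3}$$
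The largest $a$ whose code is declared good is then within $0.02$ of $\mathbb EY$. Repeat with the zero circuit in place of $\Gamma$, and subtract. This estimates $\mathbb E\Gamma'$ to within $0.04$. Declare $\Gamma$ nonzero if, for some $j$, the estimate exceeds $1/6$ for a majority of the taps. ∎

*Proof of Theorem 1(c).* Run a $K$-tight algorithm for the time that it is allowed when $P_b=\gamma$. Declare the code bad if the algorithm halts with $\mathrm{UB}\ge\gamma$. This separates good codes from bad ones for large $n$, so Theorem 2(a) applies.

Conversely, suppose $\mathsf{prBPP}=\mathsf{prP}$. Then the acceptance probability of a circuit, and hence $P_b$, can be approximated deterministically to within $\delta$ in time polynomial in $n/\delta$. Halve $\delta$ until the resulting upper and lower bounds are within a factor $K$. ∎

### B. Certificates

*Proof of Theorem 2(b).* Use $O(\log s)$ bits of advice. The advice gives an index $j$ with $q_j\in[(1-\epsilon)/2,1/2]$, a quiet tap, and a value $a$ within $0.01$ of $m_0q_j+5/6$. By (3), the code built from $F_a$ is good if $\Gamma\equiv0$ and bad otherwise.

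Take $\Gamma$ to be the rejection circuit of a Merlin-Arthur protocol with perfect completeness. The assumed certificates then give $\mathsf{MA}\subseteq\mathsf{NP}/\log$.

We finish as in [20]. If $\mathsf{NEXP}\subseteq\mathsf{P/poly}$, then $\mathsf{EXP}=\mathsf{MA}$ [21], so $\mathsf{EXP}\subseteq\mathsf{NP}/\log$. Also, a language complete for $\mathsf{NTIME}(2^{O(n)})$ under linear-time reductions has polynomial-size circuits. So all of $\mathsf{NP}/\log$ has circuits of size $O(n^k)$ for one fixed $k$. This is false for $\mathsf{EXP}$ by diagonalization. ∎

### C. Bounds vs. Monte-Carlo Simulation

*Proof of Theorem 3(b).* Suppose an estimator runs in time $n^Ap_v^{-\alpha}$ with $\alpha<1$. Choose $\theta\in(0,1/3)$ and an integer $k$ with
$$A/k+\alpha(1+3\theta)<1.$$
Given a CNF formula with $s$ variables and $s^{O(1)}$ clauses, put $B=2^{s/k}$. We build a code of length $Bs^{O(1)}$ from modules and amplifiers with $N,D=\Theta(s)$. The constants are chosen so that, except with probability $2^{-3s}$, all gates of parameter $N$ and the regularization work.

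*Constructing the pieces.* Only $O(\log s)$ different sizes will be needed. For sizes up to $\sqrt s$, use Rule 2. For a larger size $N'$, choose the graphs and permutations at random, resampling an amplifier until it has few close pairs of free sockets.

By Markov's inequality and Lemma 1, three things hold with probability $1-O(N'^{-1/2})$. The error bounds remain exponential. There are at most $\sqrt{N'}$ short cycles and light stopping sets. Each light stopping set has at most $\sqrt{N'}$ sockets. These structures can be found in time $2^{o(s)}$, and deleting them costs a factor $e^{O(\sqrt{N'})}$ in the error bounds.

*Small sources.* A module with parameter $N'$ can drive a copy gate with parameter $2N'$ by feeding both of its output groups into one input group. The signal set has the right size, so Lemma 4 holds with the same proof.

Take a source with large constant parameters $m$ and $N_0=\Theta(\log m)$, a bias $q\in[(1-\epsilon)/2,1/2]$, and a quiet tap. Follow it by copy gates with parameters $N_0,2N_0,\dots,N$. The gate errors along the path from the root have an arbitrarily small sum.

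By Lemma 5, the event that the last module is off lies between two events determined by the erasures of this source and chain. Their probabilities are arbitrarily close to $1-q$. We may thus assume that both lie in $[\lambda^{1+\theta/3},\lambda]$ for a constant $\lambda<1$.

*The circuit.* Split the variables of the formula into $k$ groups. A *candidate* is an assignment to one group, so there are $kB$ candidates. Number them. Give each candidate $\lceil(1+\theta)\log B/\log(1/\lambda)\rceil$ sources of its own, and call it *marked* if they are all off. The marks are then sandwiched between independent events of probability at least $B^{-1-2\theta}$ and independent events of probability at most $B^{-1-\theta}$.

We use the hashing idea of Marx [22]. The output module is to be off exactly when the following holds. For every prime $\rho\le s^2$, there are residues $z_1,\dots,z_k$ modulo $\rho$ such that every clause is satisfied by a marked candidate of some group $i$ with residue $z_i$. This condition is monotone in the marks. Exchanging AND and OR gates realizes it with $Bs^{O(1)}$ modules.

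If the formula is satisfiable, the $k$ parts of a solution are all marked with probability at least $2^{-(1+2\theta)s}$, and then the condition holds. So one of the $O(s)$ variables of the output module has $p_v\ge2^{-(1+3\theta)s}$.

Suppose the formula is unsatisfiable, and put $W=\lceil4k/\theta\rceil$. More than $W$ candidates are marked with probability at most $(kB^{-\theta})^W\le2^{-3s}$. If at most $W$ are marked, the product of their pairwise differences is $2^{O(s)}$, so some prime $\rho\le s^2$ gives them distinct residues. For this prime, each choice of residues selects at most one marked candidate per group, and these cannot satisfy every clause. Hence all variables of the output module have $p_v=O(2^{-3s})$.

Run the estimator $O(s)$ times on each of these variables, stopping after $n^A2^{\alpha(1+3\theta)s}$ steps and recording $0$ for an unfinished run. The largest median distinguishes the two cases. The total time is $2^{(A/k+\alpha(1+3\theta)+o(1))s}$, whatever the clause width. This contradicts randomized SETH. ∎

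## VI. Conclusion & Future Directions

For regular LDPC codes of large girth, the difficulty of guaranteeing the BER changes at the BP threshold and again at the MAP threshold. Outside the interval between them, tight deterministic bounds have a cost polynomial in that of simulation. Inside it, the decoder can evaluate arbitrary monotone circuits, and such bounds are equivalent to general derandomization. When check degrees below $r$ are allowed, only the first transition remains.

The results concern worst-case codes, and the constants are far from practical. The girth required in Theorems 1(a), 1(b), and 3(a) depends on $\epsilon$, and in Theorem 1(b) also on $K$. We have not treated the two threshold values themselves, individual bits of regular codes above $\epsilon_{\rm MAP}$, or the frame error rate. The last may behave differently, since our seeds contain small stopping sets. A further direction is to decide whether the same window appears for belief propagation on other symmetric channels.
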